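# Passive dendrites can represent the posterior of gain-coded cues if and only if the task is a Gaussian tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A conductance-based neuron can represent a Bayesian posterior through the mean and variance of its somatic potential, provided that its cues are conditionally independent. We determine which other inference problems a dendritic tree of any size and shape can solve in this way. We consider passive dendrites at steady state, and cues with Gaussian measurement noise whose precision varies continuously across trials and scales afferent rates linearly. Tuning curves and wiring are arbitrary. So is the joint distribution of the stimulus and the cued features, as long as the stimulus has finite variance and every cue is relevant.

We prove that the posterior can be approximated arbitrarily well if and only if this distribution is a Gaussian latent tree model. In that case $2n$ compartments represent it exactly for $n$ cues, and any sequence of neurons that approaches the posterior variance folds electrotonically onto the latent tree. For calibrated reversal potentials, we also prove that the solution can be learned. On the correct morphology, gradient-based plasticity of bounded conductances converges globally. From any branching pattern with one site per cue and correct single-cue responses, small fusions and splits of branches, selected on two-cue trials, converge to the correct tree.

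## Introduction

Three newspapers that print the same story are worth little more than one if all three copied it from the same agency. Whoever weighs reports must know how reliable each source is, and also which errors the sources share. Perception faces the same problem. Observers weight sensory cues by their reliability [1], but the errors of different cues can be correlated, and the optimal weights then change [2].

Jordan, Sacramento, Wybo, Petrovici and Senn [3] showed that a single neuron can carry out reliability weighting. In their theory each dendrite supplies an estimate through its effective reversal potential and a reliability through its conductance, and the somatic potential samples from the posterior. They treat conditionally independent dendrites attached directly to the soma. Real dendrites branch repeatedly, and one afferent can contact many branches. One might therefore expect a sufficiently elaborate neuron to handle any pattern of shared errors, and to do so in many unrelated ways.

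We show that neither expectation holds for passive dendrites at steady state, when measurement noise is Gaussian and afferent gain is proportional to reliability. The posterior can be approached precisely when the shared errors are Gaussian and are inherited along a tree. The dendrite must then reproduce that tree, up to parallel copies of its branches. That Gaussian trees can be built from resistors is classical [5–7]. Our main contribution is the converse, which holds uniformly over all morphologies, tuning curves and synaptic placements.

We then turn to learning, for neurons that receive each cue at one site with a calibrated reversal potential. On the correct morphology the plasticity rule of [3], applied to total weights and coupling conductances within fixed bounds, converges from every initial condition. Once single-cue responses are correct, the morphology itself can be learned from trials with two cues.

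## Results

### Cue integration with shared noise

A *task* is a joint distribution $P$ of a stimulus $s\in\mathbb R$, with $\mathbb E s^2<\infty$, and features $z\in\mathbb R^n$. On each trial the cues are

$$x_i=z_i+\rho_i^{-1/2}\xi_i ,\qquad i=1,\dots,n, \tag{1}$$

with independent standard normal $\xi_i$. The reliabilities $\rho\in(0,\infty)^n$ are drawn from some probability density, independently of everything else. We write $p^*(s\,|\,x,\rho)$ for the posterior. We assume that every cue is *relevant*, meaning that the posterior depends on $x_i$ for some $(x,\rho)$. Other cues can simply be dropped.

We call $P$ a *tree task* if $s$ is Gaussian and there is a tree $T^*$ with root $0$ and vertices $v_1,\dots,v_n$, not necessarily distinct, such that

$$z_i=z_i^0+\beta_i\Big(s+\sum_{e\in[0,v_i]}\zeta_e\Big),\qquad \beta_i\neq0 . \tag{2}$$

Here $z_i^0$ is a constant and $[0,v]$ is the path from the root to $v$. The $\zeta_e\sim\mathcal N(0,R_e)$, with $R_e>0$, are independent of each other and of $s$. The *cluster* $C_e$ is the set of cues beyond edge $e$. After deleting and merging edges we may assume that the clusters are nonempty and distinct.

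For any Gaussian task with nonzero slopes $\beta_i=\operatorname{Cov}(z_i,s)/\operatorname{Var}s$, define the noise covariance $\Sigma_{ij}=\operatorname{Cov}(z_i,z_j\,|\,s)/(\beta_i\beta_j)$. The task is a tree task exactly when $\Sigma$ is *ultrametric* (see Methods):

$$\Sigma_{ik}\ \ge\ \min(\Sigma_{ij},\Sigma_{jk})\ \ge\ 0\qquad\text{for all } i,j,k. \tag{3}$$

### Somatic distributions in arbitrary morphologies

A *neuron* is a finite tree of compartments, rooted at the soma $0$, with coupling conductances $c_e>0$. Each cue is carried by any number of afferents with rates $\rho_i f(x_i)$, where the tuning curves $f\ge0$ are arbitrary. This is the gain code of probabilistic population codes [4] and of the stimulus intensities in [3]. Every afferent may excite or inhibit every compartment.

Cue $i$ thus opens a conductance $\rho_i w_{iv}(x_i)\ge0$ on compartment $v$, with some effective reversal potential $E_{iv}(x_i)$. We allow all measurable functions $w_{iv}\ge0$ and $E_{iv}$. The current into $v$ is $-\partial H/\partial u_v$, where

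$$H(u)=\tfrac12\sum_{e=(p,q)}c_e(u_p-u_q)^2+\tfrac12\sum_v g^{\rm L}_v(u_v-E^{\rm L}_v)^2+\tfrac12\sum_{i,v}\rho_i w_{iv}\,(u_v-E_{iv})^2 . \tag{4}$$

Of the leaks $g_v^{\rm L}$ we require only that $H$ be strictly convex at $\rho=0$.

As in [3], dendrites are fast and the soma receives white noise. Minimizing $H$ over the dendritic potentials leaves $\frac12\bar g_{\rm s}(u_0-\bar E_{\rm s})^2$ plus a constant, and the somatic potential has distribution $\mathcal N(\bar E_{\rm s},\lambda_{\rm e}/\bar g_{\rm s})$. The noise level $\lambda_{\rm e}$ and any invertible affine map from voltage to stimulus can be absorbed into the parameters. The neuron therefore reports $p(s\,|\,x,\rho)=\mathcal N(\bar E_{\rm s},1/\bar g_{\rm s})$, and its loss is

$$\mathcal L=\mathbb E_{x,\rho}\ \mathrm{KL}\big(p^*(\cdot\,|\,x,\rho)\,\big\|\,p(\cdot\,|\,x,\rho)\big).$$

For a tree task, a *single-site neuron* has a leak $g_0>0$ at the soma only, reversing at $\mathbb E s$. It receives cue $i$ on one compartment, with conductance $w_i\rho_i$, where $w_i>0$, and with the calibrated reversal potential $\tilde x_i=(x_i-z_i^0)/\beta_i$. The *canonical neuron* is the single-site neuron on $T^*$ with cue $i$ at $v_i$ and

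$$g_0=1/\operatorname{Var}s,\qquad c_e=1/R_e,\qquad w_i=\beta_i^2 .$$

We place no bounds on reversal potentials, which only strengthens the impossibility results. On any bounded range of cue values, and with a suitable voltage scale, $\tilde x_i$ is produced by one excitatory and one inhibitory afferent with linear tuning.

### Dendrites are Bayes-optimal exactly for tree tasks

In a Gaussian task the posterior precision $g^*(\rho)$ does not depend on $x$. We call a sequence of neurons *matching* if, for one fixed cue vector $x$, their conductances $\bar g_{\rm s}$ converge to $g^*$ on a set of reliabilities of positive Lebesgue measure.

**Theorem 1.** *In the model (1), (4), the following are equivalent.*

*(a) The task is a tree task.*

*(b) Some neuron with at most $2n$ compartments reports the exact posterior for all $x$ and $\rho$.*

*(c) The infimum of $\mathcal L$ over all neurons is zero.*

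*For a Gaussian task, the existence of a matching sequence already implies (a).*

Every other task thus has a positive loss floor that no growth, rewiring or learning rule can remove within this model. Information-limiting correlations [8], in which all cues share one noise term and are otherwise independent, satisfy (3) and call for a common trunk. Limited-range correlations [9], $\Sigma_{ij}=q^{|i-j|}$ with $0<q<1$, violate (3) as soon as there are three cues.

The proof uses three derivatives of $\bar g_{\rm s}$ with respect to the reliabilities. The second derivatives measure the path resistance shared by two cues, averaged over their synapses. Such averages need not be ultrametric, which is why scattering a cue over many sites might seem to help. The third derivatives, however, contain the variance of this quantity across sites, and optimality forces that variance to vanish. Electrical reciprocity then yields (3), with an error bound independent of the number of compartments (Supplements B–E).

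### The posterior variance dictates the morphology

Fix $x$ and an operating point $\rho\in(0,\infty)^n$. Let $\alpha_v$ be the attenuation of a steady voltage from the soma to compartment $v$, and define

$$\mu_i(v)=\frac{w_{iv}\alpha_v^2}{\sum_{v'}w_{iv'}\alpha_{v'}^2},\qquad \phi_i(v)=-\frac{\partial\log\alpha_v/\partial\rho_i}{\partial\bar g_{\rm s}/\partial\rho_i}. \tag{5}$$

The probability vector $\mu_i$ locates the synapses of cue $i$, weighted by their visibility from the soma. The number $\phi_i(v)$ measures how strongly cue $i$ shunts site $v$, much like the shunt level of [10]. Interpolating linearly along edges, $\phi=(\phi_1,\dots,\phi_n)$ draws the dendrite in $\mathbb R^n$. The drawing $\phi^*$ of the canonical neuron is one-to-one, and so is a faithful picture of $T^*$.

**Theorem 2.** *Consider a tree task, a matching sequence of neurons, and any operating point $\rho\in(0,\infty)^n$.*

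*(a) For each cue $i$ and a site $v$ drawn from $\mu_i$, the Hausdorff distance between $\phi([0,v])$ and $\phi^*([0,v_i])$ tends to zero in probability.*

*(b) All but finitely many of the neurons are at least as deep as $T^*$, with depth counted in edges.*

*(c) Suppose that one neuron matches $g^*$ exactly, and let $T_e$ be the set of compartments beyond its edge $e$. Then $(\mu_j(T_e))_j$ is either zero or a positive multiple of the indicator of a cluster of $T^*$. Every cluster occurs in this way.*

The cues found on any subtree of an optimal neuron therefore form one noise cluster, and all of them are present in the same proportion. Branches may be divided into parallel strands, as in Rall's equivalent cylinder [11], but width cannot replace depth. In particular, the two-layer architecture of [3], with any number of dendrites, approaches zero loss only if any two features are conditionally independent given $s$ or are affine copies of each other.

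### Loops in the noise require loops in the circuit

Gap junctions can close electrical loops. A *circuit* is defined like a neuron, except that its compartments may form any finite connected graph.

**Theorem 3.** *Consider a Gaussian task with nonzero slopes and invertible $\Sigma$. The infimum of $\mathcal L$ over circuits is zero if and only if $\Sigma^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. In that case a circuit with $n+1$ compartments is exact.*

These matrices $\Sigma$ are the symmetric potentials of classical potential theory [6]. They include $\Sigma_{ij}=q^{|i-j|}$, whose inverse is tridiagonal. For three such cues, four compartments with loops represent a posterior that no tree can approach.

### Gradient-based plasticity finds the optimal conductances

Consider a single-site neuron that receives the stimulus $s$ as its somatic target, and let $\nu=s-\bar E_{\rm s}$. Gradient ascent on $\log p(s\,|\,x,\rho)$ changes each parameter $\theta_a\in\{g_0,c_e,w_i\}$ by

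$$\Delta\theta_a=\eta\, r_a\Big[\nu\,\alpha_aU_a+\frac{\alpha_a^2}{2}\Big(\frac1{\bar g_{\rm s}}-\nu^2\Big)\Big]. \tag{6}$$

Here $r_a=\rho_i$ for the weight $w_i$, and $r_a=1$ otherwise. Let $\bar u$ be the steady state. For a synapse or leak at $v$ with reversal potential $E$, we have $\alpha_a=\alpha_v$ and $U_a=E-\bar u_v$. For an edge $(p,q)$, we have $\alpha_a=\alpha_p-\alpha_q$ and $U_a=\bar u_q-\bar u_p$.

For synapses, (6) is the rule of [3] applied to the total weight. For edges it is a form of branch-strength plasticity [12].

**Theorem 4.** *Consider a tree task and a single-site neuron on $T^*$ with cue $i$ at $v_i$. Let trials be independent and identically distributed, with the density of $\rho$ supported in a compact subset of $(0,\infty)^n$. Apply (6) with deterministic rates $\eta_m>0$ such that $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$. Clip each parameter to a compact interval in $(0,\infty)$ that contains its canonical value. Then, from every initial condition in these intervals, the parameters converge almost surely to those of the canonical neuron.*

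The proof does not need convexity. It rests on the fact that moving all resistances straight towards their optimal values lowers the loss (Supplement F).

### Fusing and splitting branches finds the optimal tree

Now let the branching pattern be unknown. The tree of a single-site neuron affects its output only through the ultrametric matrix $S$, where $S_{ij}$ is the resistance shared by the paths from the soma to cues $i$ and $j$. Responses to single cues depend only on $g_0$, $w_i$ and $S_{ii}$. Two operations change the branching while preserving these quantities.

- *Fusion* $(i,j,t)$ merges the paths to cues $i$ and $j$ up to resistance $t$ from the soma, or until one of them ends. It replaces each $S_{kl}$ by $\max\{S_{kl},\min(S_{ki},t,S_{jl}),\min(S_{kj},t,S_{il})\}$.
- *Splitting* $(A,t)$ separates a set $A$ of cues from the others beyond resistance $t$. It replaces $S_{kl}$ by $\min(S_{kl},t)$ whenever exactly one of $k,l$ lies in $A$.

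Fix any $\delta>0$. In round $m$, choose uniformly among all pairs $(i,j)$ and sets $A$, and choose $t$ uniformly in $[0,\max_iS_{ii}]$. Discard the move unless it changes every entry of $S$ by less than $\delta$. Otherwise keep it if it raises the average of $\log p(s\,|\,x,\rho)$ over $N_m$ fresh independent trials.

**Theorem 5.** *Consider a tree task with $n\ge2$, and a single-site neuron with canonical $g_0$ and $w_i$, with $S_{ii}=\Sigma_{ii}$, and with arbitrary branching. Let trials come from a fixed distribution in which exactly two cues are active, every pair has positive probability, and active reliabilities lie in a compact subset of $(0,\infty)$. If $\sum_mN_m^{-1/2}<\infty$, then $S\to\Sigma$ almost surely. The limit reports the exact posterior for all $n$ cues together.*

## Discussion

For passive dendrites with gain-coded inputs, Bayes-optimality ties the shape of a neuron to the statistics of its inputs. Axial resistances play the role of noise variances, and branch points mark where shared errors end. This constraint follows from the posterior variance alone.

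Earlier work has linked dendritic organization to input statistics. Ujfalussy et al. derived optimal dendritic nonlinearities from presynaptic correlations [13]. Safaai et al. noted that a tree can only form nested groups, and measured the cost of a mismatch with shared gain [14]. Jones et al. found synaptic clustering after training on covariance discrimination [15]. We know of no earlier necessary and sufficient condition for representing the posterior that covers repeated contacts and unbounded size.

There is also a parallel with Gaussian belief propagation. When it converges on a graph with loops, its unrolled computation tree gives correct means but generally incorrect variances [16]. Theorem 1 shows that, outside tree tasks, no other passive tree recovers the variance as a function of the reliabilities.

Likelihood landscapes have been studied for linear covariance models [17] and latent Gaussian trees [18], and convergence has been proved for contrastive learning in resistive networks [19]. Theorem 4 concerns a conditional likelihood, including its variance term, with conductances that change on every trial. Learning a dendritic grouping from local feedback is posed as an open problem in [20]. Theorem 5 settles a version of it in the present model, using only the somatic likelihood. Its moves were suggested by the tropical convexity of ultrametrics [21].

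For neurons that are optimal in our sense, the theory makes three predictions.

(i) Nested clustering: the cues that share a subtree should share a noise source, at every level of branching.

(ii) Sublinear conductance summation: for weak inputs, $-\partial_i\partial_j\bar g_{\rm s}/(2\,\partial_i\bar g_{\rm s}\,\partial_j\bar g_{\rm s})$ should equal $\Sigma_{ij}$, where $\partial_i=\partial/\partial\rho_i$. Among any three cues, the two smallest pairwise values should coincide.

(iii) Structural adaptation: adding shared noise to two cues, while keeping the task a tree task, should increase the resistance of their common path.

Our results leave several cases open. They do not cover dendritic spikes, nonlinear codes for reliability, or neurons that need only report the posterior mean. We prove that the loss floor is positive but do not determine its size, which may be small. The learning theorems give no rates, and they do not address learning the ratio of excitation to inhibition.

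## Methods

### Equivalent circuit at an operating point

Fix $x$ and consider any circuit. Its conductance matrix $K$, the Hessian of $H$, is positive definite and irreducible, with nonpositive off-diagonal entries. Hence $K^{-1}$ has positive entries, and

$$\bar g_{\rm s}=\min_{u_0=1}u^\top Ku=1/(K^{-1})_{00},$$

with minimizer $\alpha=\bar g_{\rm s}K^{-1}\mathbf e_0>0$. The asymmetric couplings allowed in [3] are covered as well, since on a tree they become symmetric after multiplying each dendritic equation by a positive constant.

Put $\tilde R_e=1/(c_e\alpha_p\alpha_q)$ and $\mathcal E(f,f')=\sum_e(f_p-f_q)(f'_p-f'_q)/\tilde R_e$. Expanding the quadratic form gives, for every $f$,

$$(\alpha f)^\top K(\alpha f)=\mathcal E(f,f)+\sum_v\alpha_v(K\alpha)_vf_v^2=\mathcal E(f,f)+\bar g_{\rm s}f_0^2 .$$

Let $G$ be the Green matrix of $\mathcal E$ with the soma grounded. Thus $G_{0v}=0$, and $\mathcal E(G\mu,f)=\int f\,d\mu$ whenever $f_0=0$. The matrix $G$ is symmetric with nonnegative entries. On a tree, $G_{vv'}$ is the sum of $\tilde R_e$ over $[0,v]\cap[0,v']$.

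Let $\gamma_i=\sum_vw_{iv}\alpha_v^2$, and take for $\mu_i$ any probability vector if $\gamma_i=0$. For a small increment $d$ of the reliabilities, put $t_i=\gamma_id_i$ and $D=\operatorname{diag}(\sum_it_i\mu_i)$. Substituting $u=\alpha(1-f)$ gives

$$\bar g_{\rm s}(\rho+d)-\bar g_{\rm s}(\rho)=\min_{f_0=0}\Big[\mathcal E(f,f)+\sum_vD_{vv}(1-f_v)^2\Big]=\mathbf 1^\top D(I+GD)^{-1}\mathbf 1 ,$$

because the minimizer solves $f=GD(\mathbf 1-f)$. This is a form of the transfer-resistance calculus of [22]. To first order $f=\sum_it_iG\mu_i$, so (5) reads $\phi_i=G\mu_i$. We use this as the definition when $\gamma_i=0$. With the symmetric matrix $\hat S_{ij}=\int\phi_j\,d\mu_i\ge0$, the geometric series gives

$$\bar g_{\rm s}(\rho+d)-\bar g_{\rm s}(\rho)=\sum_it_i-t^\top\hat St+\sum_it_i\int(t\cdot\phi)^2\,d\mu_i+O(|t|^4). \tag{7}$$

### Bayesian theory of single-site neurons

For a single-site neuron, $H$ is, up to a constant, the negative log-density of the following model. The root value is $u_0\sim\mathcal N(\mathbb Es,1/g_0)$. Increments along edges are independent with variances $1/c_e$. Each $\tilde x_i$ is the value at the site of cue $i$ plus independent noise of variance $1/(w_i\rho_i)$.

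Integrating out Gaussian variables amounts to minimizing over them, up to a constant factor. So the neuron reports the conditional law of $u_0$ given $\tilde x$ in this model. For the canonical neuron the model is (1)–(2). Its clusters are distinct, nonempty, and pairwise nested or disjoint, so there are at most $2n-1$ edges. This proves (a)⇒(b) in Theorem 1, and (b)⇒(c) is immediate.

Shared path lengths in a rooted tree satisfy (3). Conversely, under (3) the relation $\Sigma_{ij}\ge t$ is an equivalence relation on $\{i:\Sigma_{ii}\ge t\}$ for each $t>0$. The resulting classes are nested or disjoint, so they are the clusters of a tree. Give class $C$ the length $R_C$ of the set of $t$ at which it occurs. Then $\Sigma=\sum_CR_C\mathbf 1_C\mathbf 1_C^\top$, which is the covariance in (2).

### Weight dynamics

We have $\frac12\bar g_{\rm s}\nu^2=\min_{u_0=s}H-\min H$, with minimizers $\bar u+\nu\alpha$ and $\bar u$. By the envelope theorem, the derivative of this difference with respect to $\theta_a$ is $\frac12r_a[(U_a-\nu\alpha_a)^2-U_a^2]$. In the same way $\partial\bar g_{\rm s}/\partial\theta_a=r_a\alpha_a^2$. Differentiating $\log p=\frac12\log\bar g_{\rm s}-\frac12\bar g_{\rm s}\nu^2+\text{const}$ gives (6).

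## References

1. Ernst, M. O. & Banks, M. S. Humans integrate visual and haptic information in a statistically optimal fashion. *Nature* 415, 429–433 (2002).
2. Oruç, I., Maloney, L. T. & Landy, M. S. Weighted linear cue combination with possibly correlated error. *Vision Res.* 43, 2451–2468 (2003).
3. Jordan, J., Sacramento, J., Wybo, W. A. M., Petrovici, M. A. & Senn, W. Conductance-based dendrites perform Bayes-optimal cue integration. *PLoS Comput. Biol.* 20, e1012047 (2024). arXiv:2104.13238.
4. Ma, W. J., Beck, J. M., Latham, P. E. & Pouget, A. Bayesian inference with probabilistic population codes. *Nat. Neurosci.* 9, 1432–1438 (2006).
5. Felsenstein, J. Maximum-likelihood estimation of evolutionary trees from continuous characters. *Am. J. Hum. Genet.* 25, 471–492 (1973).
6. Dellacherie, C., Martínez, S. & San Martín, J. *Inverse M-Matrices and Ultrametric Matrices* (Springer, 2014).
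7. Lyons, R. & Peres, Y. *Probability on Trees and Networks* (Cambridge University Press, 2016).
8. Moreno-Bote, R. et al. Information-limiting correlations. *Nat. Neurosci.* 17, 1410–1417 (2014).
9. Abbott, L. F. & Dayan, P. The effect of correlated variability on the accuracy of a population code. *Neural Comput.* 11, 91–101 (1999).
10. Gidon, A. & Segev, I. Principles governing the operation of synaptic inhibition in dendrites. *Neuron* 75, 330–341 (2012).
11. Rall, W. Theory of physiological properties of dendrites. *Ann. N. Y. Acad. Sci.* 96, 1071–1092 (1962).
12. Losonczy, A., Makara, J. K. & Magee, J. C. Compartmentalized dendritic plasticity and input feature storage in neurons. *Nature* 452, 436–441 (2008).
13. Ujfalussy, B. B., Makara, J. K., Branco, T. & Lengyel, M. Dendritic nonlinearities are tuned for efficient spike-based computations in cortical circuits. *eLife* 4, e10056 (2015).
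14. Safaai, H. et al. Dendritic organization shapes the readout of neural population codes. arXiv:2607.24990 (2026).
15. Jones, I. S. et al. Synaptic clustering emerges from learning and supports covariance discrimination. arXiv:2607.24503 (2026).
16. Weiss, Y. & Freeman, W. T. Correctness of belief propagation in Gaussian graphical models of arbitrary topology. *Neural Comput.* 13, 2173–2200 (2001).
17. Zwiernik, P., Uhler, C. & Richards, D. Maximum likelihood estimation for linear Gaussian covariance models. *J. R. Stat. Soc. B* 79, 1269–1292 (2017).
18. Dagan, Y., Daskalakis, C. & Kandiros, A. V. EM's convergence in Gaussian latent tree models. arXiv:2211.11904 (2022).
19. Huijzer, A.-M., Chaffey, T., Besselink, B. & van Waarde, H. J. Convergence of energy-based learning in linear resistive networks. arXiv:2503.00349 (2025).
20. Safaai, H., Richards, M. & Sabatini, B. L. Shunting inhibition and dendritic branching shape local credit assignment. arXiv:2607.03556 (2026).
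21. Lin, B., Sturmfels, B., Tang, X. & Yoshida, R. Convexity in tree spaces. *SIAM J. Discrete Math.* 31, 2015–2038 (2017).
22. Koch, C., Poggio, T. & Torre, V. Nonlinear interactions in a dendritic tree: localization, timing, and role in information processing. *PNAS* 80, 2799–2802 (1983).
23. Robbins, H. & Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257 (Academic Press, 1971).

# Supplements

## A. Definitions

Gaussian laws may be degenerate. We write $y^+=\max(y,0)$. For $\rho\in[0,\infty)^n$, let $P^\rho$ be the probability law proportional to $e^{-\frac12\sum_i\rho_iz_i^2}P$. If $P$ is Gaussian, so is $P^\rho$, and $g^*(\rho)$ is the precision of $s$ under it. We denote its slopes by $\beta^\rho$ and its noise covariance by $\Sigma^\rho$. The slopes are continuous on $[0,\infty)^n$, and $\Sigma^\rho$ is continuous wherever no slope vanishes.

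We use two standard facts. First, real-analytic functions on a connected open set that agree on a set of positive measure agree everywhere. Second, we use the Robbins–Siegmund theorem [23]. If $V_m,W_m\ge0$ are adapted and $\mathbb E[V_{m+1}\,|\,\mathcal F_m]\le V_m-W_m+b_m$ with summable constants $b_m\ge0$, then almost surely $V_m$ converges and $\sum_mW_m<\infty$.

## B. Gaussian posteriors require a Gaussian task

**Lemma 1.** *If the posterior of $s$ is Gaussian on a set of $(x,\rho)$ of positive Lebesgue measure, then $(s,z)$ is jointly Gaussian.*

*Proof.* Use coordinates $h_i=\rho_ix_i$ and put

$$Z(\omega,h,\rho)=\mathbb E\exp\Big(\mathrm i\omega s+h\cdot z-\tfrac12\sum_j\rho_jz_j^2\Big).$$

For real $\omega$, this function is holomorphic for $h\in\mathbb C^n$ and $\operatorname{Re}\rho_j>0$. Let $\Lambda=\log Z(0,h,\rho)$, and let $m$ and $V$ be the posterior mean and variance. Since $\mathbb Es^2<\infty$, all three are real-analytic on $\mathbb R^n\times(0,\infty)^n$. The identity

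$$Z=e^F,\qquad F=\Lambda+\mathrm i\omega m-\tfrac12\omega^2V,$$

holds on a set of positive measure, and therefore everywhere.

Write a subscript $j$ for $\partial/\partial h_j$. Since $-2\,\partial Z/\partial\rho_j=Z_{jj}$, we have

$$-2\,\partial F/\partial\rho_j=F_{jj}+F_j^2 .$$

Both sides are polynomials in $\omega$, and we compare coefficients. The coefficient of $\omega^4$ gives $V_j=0$, so $V$ does not depend on $h$. The coefficient of $\omega^2$ then gives $m_j^2=-\partial V/\partial\rho_j$. By continuity $m_j$ does not depend on $h$ either, so $m$ is affine in $h$. The coefficient of $\omega$ now gives

$$\Lambda_j\,m_j=-\partial m/\partial\rho_j ,$$

whose right side is affine in $h$.

By relevance, none of the analytic functions $m_j(\rho)$ vanishes identically. Choose $\rho$ at which all are nonzero. There every $\Lambda_j$ is affine in $h$, so $F$ is a polynomial of degree at most two in $(\omega,h)$. Continuing to imaginary $h$ shows that $P^\rho$ is Gaussian. On the affine support of $P^\rho$, the law $P$ therefore has a density that is the exponential of a polynomial of degree at most two. An integrable density of this form is Gaussian. ∎

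## C. Matching the variance makes the synapses of a cue equivalent

**Lemma 2.** *Consider a Gaussian task and a matching sequence of circuits. Then all slopes $\beta_i$ are nonzero. At every $\rho\in(0,\infty)^n$ where all $\beta_i^\rho$ are nonzero, $\Sigma^\rho$ has nonnegative entries and*

$$\epsilon:=\max_{i,j}\big\|\phi_j-\Sigma^\rho_{ij}\big\|_{L^2(\mu_i)}\longrightarrow0 .$$

*Proof.* We first show that derivatives converge. If all $\operatorname{Re}\rho_i>0$, the Hermitian part of $K$ is positive definite. With $y=K^{-1}\mathbf e_0$ we get $\operatorname{Re}(K^{-1})_{00}=\operatorname{Re}(y^*Ky)>0$. So $1/(1+\bar g_{\rm s})$ is holomorphic and bounded by one on this domain.

By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly. Its limit equals $1/(1+g^*)$ on a real set of positive measure, hence on all of $(0,\infty)^n$. Thus $\bar g_{\rm s}$ and all its derivatives converge to those of $g^*$ at every positive $\rho$.

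Let $\Gamma$ be the covariance of $z$ given $s$ under $P^\rho$. An increment $d>0$ of the reliabilities acts as a further noisy observation of $z$. With $\Delta=\operatorname{diag}(d)$, it raises the precision of $s$ by

$$g^*(\rho+d)-g^*(\rho)=(\beta^\rho)^\top\Delta(I+\Gamma\Delta)^{-1}\beta^\rho. \tag{8}$$

In particular $\partial g^*/\partial\rho_i=(\beta^\rho_i)^2$.

By (7), all second partial derivatives of $\bar g_{\rm s}$ are nonpositive, so the same holds for $g^*$. Hence $(\beta_i^\rho)^2$ is nonincreasing in every reliability. The derivative of the posterior mean with respect to $x_i$ is $\rho_i\beta_i^\rho/g^*$, so by relevance $\beta_i^\rho\ne0$ for some $\rho$. Monotonicity and continuity at $\rho=0$ give $\beta_i\ne0$.

Now fix $\rho$ as in the statement. In the variables $t_i=(\beta_i^\rho)^2d_i$, equation (8) expands as

$$\sum_it_i-t^\top\Sigma^\rho t+\sum_it_i(\Sigma^\rho t)_i^2+O(|t|^4).$$

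Compare this with (7). The first order gives $\gamma_i\to(\beta_i^\rho)^2>0$. The second gives $\hat S\to\Sigma^\rho$, so $\Sigma^\rho$ has nonnegative entries. Since $t\cdot\phi$ has mean $(\hat St)_i$ under $\mu_i$, the third order gives

$$\sum_it_i\operatorname{Var}_{\mu_i}(t\cdot\phi)\longrightarrow0\qquad\text{for every }t.$$

For $t$ with positive entries every term is nonnegative, so each tends to zero. Taking $t=\mathbf 1$ and $t=\mathbf 1+\mathbf e_j$ exhibits $\phi_j$ as a difference of two functions whose variances under $\mu_i$ tend to zero. Hence $\operatorname{Var}_{\mu_i}\phi_j\to0$. Together with $\hat S\to\Sigma^\rho$ this proves the claim. ∎

## D. Reciprocity folds the dendritic tree

**Lemma 3.** *On a tree, let $\mu_1,\dots,\mu_n$ be probability vectors and $\phi_i=G\mu_i$. Let $\Sigma$ be a symmetric matrix with entries in $[0,B]$ such that $\|\phi_j-\Sigma_{ij}\|_{L^2(\mu_i)}\le\epsilon$ for all $i,j$. Then for all $i,j,k$,*

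$$\int\max_{y\in[0,v]}\big|\min(\phi_j(y),\Sigma_{jk})-\min(\phi_k(y),\Sigma_{jk})\big|^2\,\mu_i(dv)\ \le\ 2\epsilon(B+\epsilon), \tag{9}$$

*and consequently*

$$\Sigma_{ik}\ \ge\ \min(\Sigma_{ij},\Sigma_{jk})-2\epsilon-\sqrt{2\epsilon(B+\epsilon)} . \tag{10}$$

*Proof.* Put $X=\Sigma_{jk}-\phi_j$ and $Y=\Sigma_{jk}-\phi_k$. Then $X$ has norm at most $\epsilon$ in $L^2(\mu_k)$, and $Y$ has norm at most $\epsilon$ in $L^2(\mu_j)$.

Let $e=(p,q)$ be an edge, with $p$ nearer the soma. The path formula for $G$ gives

$$X_p-X_q=\tilde R_e\,\mu_j(T_e),\qquad Y_p-Y_q=\tilde R_e\,\mu_k(T_e).$$

So $X$ and $Y$ are nonincreasing away from the soma.

For $v\in T_e$, the difference $G_{vv'}-G_{pv'}$ vanishes if $v'\notin T_e$, and equals $G_{vv'}-G_{pp}$ if $v'\in T_e$. Symmetry of $G$ therefore gives the reciprocity relation

$$\int_{T_e}(Y_p-Y)\,d\mu_j=\sum_{v,v'\in T_e}(G_{vv'}-G_{pp})\,\mu_j(v)\mu_k(v')=\int_{T_e}(X_p-X)\,d\mu_k .$$

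Multiplying by $\tilde R_e$ and rearranging,

$$a_e:=X_pY_q-X_qY_p=\tilde R_e\Big(\int_{T_e}Y\,d\mu_j-\int_{T_e}X\,d\mu_k\Big).$$

Let $\mathcal A(v)=\sum_{e\in[0,v]}|a_e|$. This is twice the unsigned area swept by the vector $(X,Y)$ along the path to $v$. Using $\phi_i(v)=\sum_{e\in[0,v]}\tilde R_e\mu_i(T_e)$ and then Cauchy–Schwarz,

$$\int\mathcal A\,d\mu_i=\sum_e\mu_i(T_e)|a_e|\le\int\phi_i|Y|\,d\mu_j+\int\phi_i|X|\,d\mu_k\le2\epsilon(B+\epsilon).$$

Since $X^+=\Sigma_{jk}-\min(\phi_j,\Sigma_{jk})$, and likewise for $Y$, inequality (9) follows once we show $(X_y^+-Y_y^+)^2\le\mathcal A(v)$ for all $y\in[0,v]$.

We may assume that $y$ is a vertex, because subdividing an edge splits $a_e$ into two parts of the same sign. By symmetry we may also assume $X_y^+>Y_y^+$. Then $X\ge X_y>0$ on $[0,y]$. The ratio $Y/X$ equals one at the soma and changes by $a_e/(X_pX_q)$ along edge $e$. Hence $|1-Y_y/X_y|\le\mathcal A(v)/X_y^2$, and

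$$(X_y^+-Y_y^+)^2\le X_y(X_y-Y_y)\le\mathcal A(v).$$

For (10), take $y=v$ in (9). Replace $\phi_j$ by $\Sigma_{ij}$ and $\phi_k$ by $\Sigma_{ik}$, each at a cost of $\epsilon$ in $L^2(\mu_i)$. This gives

$$|\min(\Sigma_{ij},\Sigma_{jk})-\min(\Sigma_{ik},\Sigma_{jk})|\le2\epsilon+\sqrt{2\epsilon(B+\epsilon)},$$

which implies (10). ∎

## E. Derivation of the representation theorems

**Proof of Theorem 1.** The implications (a)⇒(b)⇒(c) were shown in Methods.

Assume (c), and choose neurons with summable losses. Their divergences tend to zero for almost every trial. The trial distribution has a density, so this happens on a set of $(x,\rho)$ of positive Lebesgue measure. There, by Pinsker's inequality, the posterior is a weak limit of Gaussians. It is therefore Gaussian, and the variances converge. The limiting variance is positive, because relevance excludes a constant $s$. Lemma 1 shows that the task is Gaussian, and Fubini's theorem provides an $x$ at which the sequence is matching.

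Now consider any Gaussian task with a matching sequence of neurons. By Lemma 2 all $\beta_i$ are nonzero, so all $\beta_i^\rho$ are nonzero for small positive $\rho$. Lemma 2 and inequality (10) show that $\Sigma^\rho$ is ultrametric for these $\rho$. Letting $\rho\to0$ gives (3), and hence (a). ∎

**Proof of Theorem 2.** For the canonical neuron, $\gamma_i>0$ and $\mu_i$ is the point mass at $v_i$. Since this neuron is exact, all $\beta_i^\rho$ are nonzero. By Lemma 2, $\Sigma^\rho$ is the matrix of shared path lengths of $T^*$ with the positive edge lengths $\tilde R_e$. The point of $[0,v_i]$ at distance $t$ from the root is therefore drawn at

$$\big(\min(t,\Sigma^\rho_{ij})\big)_j,\qquad0\le t\le\Sigma^\rho_{ii}. \tag{11}$$

The largest coordinate equals $t$, and any index attaining it identifies a path that contains the point. So $\phi^*$ is one-to-one.

(a) On $[0,v]$, monotonicity gives $0\le\phi_j-\min(\phi_j,\Sigma^\rho_{ij})\le|\phi_j(v)-\Sigma^\rho_{ij}|$. Combining this with (9) for the pair $i,j$ yields

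$$\Big\|\max_{[0,v]}\big|\phi_j-\min(\phi_i,\Sigma^\rho_{ij})\big|\Big\|_{L^2(\mu_i)}\le\epsilon+\sqrt{2\epsilon(B+\epsilon)}\longrightarrow0, \tag{12}$$

where $B$ is the largest entry of $\Sigma^\rho$. Along $[0,v]$, the function $\phi_i$ increases continuously from $0$ to $\phi_i(v)$, and $\phi_i(v)\to\Sigma^\rho_{ii}$ in probability. Comparison with (11) proves (a).

(b) Let $T^*$ have depth $d^*$. Every leaf other than the root carries a cue, so some $v_i$ lies at that depth. The curve (11) consists of $d^*$ segments with the pairwise nonparallel directions $\mathbf 1_{C_e}$.

Suppose that infinitely many neurons have depth at most $d$. By (a), this curve is a Hausdorff limit of polygonal paths with at most $d$ segments. Passing to a subsequence along which their corners converge, it is itself a union of at most $d$ segments. Each of its $d^*$ directions must occur among them, so $d\ge d^*$.

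(c) Here $\epsilon=0$. Suppose $\mu_i(T_e)>0$. By (12), $\phi_j=\min(\phi_i,\Sigma^\rho_{ij})$ along $e$ for all $j$. Compare outward slopes at any point $y$ of $e$ other than its distal end. This gives

$$\mu_j(T_e)=\mu_i(T_e)\,\mathbf 1\{\Sigma^\rho_{ij}>\phi_i(y)\}.$$

Taking $j=i$ shows that $\phi_i(y)<\Sigma^\rho_{ii}$. As $t$ runs through $[0,\Sigma^\rho_{ii})$, the sets $\{j:\Sigma^\rho_{ij}>t\}$ run through exactly the clusters that contain $i$. On the path to any site in the support of $\mu_i$, the function $\phi_i$ takes all these values. This proves both claims. ∎

**Proof of Theorem 3.** Let $Q=\Sigma^{-1}$. For $y_i=u_i-u_0$ we have

$$y^\top Qy=\sum_{i<j}(-Q_{ij})(u_i-u_j)^2+\sum_i(Q\mathbf 1)_i(u_i-u_0)^2 .$$

Under the stated sign conditions, the nonzero coefficients are the couplings of a graph on $\{0,\dots,n\}$. This graph is connected because $Q$ is positive definite. Add the canonical somatic leak, and place cue $i$ on compartment $i$ with its canonical weight and reversal potential. Then $H$ is the negative log-posterior of the stimulus and the rescaled features, so the circuit is exact.

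Conversely, a zero infimum yields a matching sequence, as in the proof of Theorem 1. For $t\in\mathbb R^n$ put $\psi=t\cdot\phi$. The function $(\psi-1)^+$ vanishes at the soma and is a nondecreasing function of $\psi$. Hence

$$\sum_it_i\int(\psi-1)^+\,d\mu_i=\mathcal E\big(\psi,(\psi-1)^+\big)\ge0 .$$

Apply Lemma 2 and then let $\rho\to0$. With $f=\Sigma t$ we obtain

$$\sum_i(Qf)_i\,(f_i-1)^+\ge0\qquad\text{for all }f\in\mathbb R^n.$$

For $i\ne j$, the choice $f=2\mathbf e_i-N\mathbf e_j$ with $N\to\infty$ gives $Q_{ij}\le0$. The choice $f=\mathbf 1+\tau\mathbf e_i$ with $\tau\downarrow0$ gives $(Q\mathbf 1)_i\ge0$. ∎

## F. Plasticity converges to the canonical neuron

We may assume $\mathbb Es=0$. Fix $\rho$ and restrict attention to the active cues. By Methods, a single-site neuron reports the conditional law of $s$ given $\tilde x$ under a centered Gaussian law with covariance

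$$M=\frac1{g_0}\mathbf 1\mathbf 1^\top+\sum_e\frac1{c_e}\mathbf 1_{C_e}\mathbf 1_{C_e}^\top+\sum_i\frac1{w_i\rho_i}\mathbf e_i\mathbf e_i^\top. \tag{13}$$

Here index $0$ stands for $s$, and $C_e$ is the set of cues beyond the neuron's edge $e$. Let $M^*$ be the true covariance, $M_x$ the cue block of $M$, and $L(M)$ the loss at this $\rho$.

**Lemma 4.** *Let $\kappa=\mathbb E[\nu\tilde x]$, with expectations under the true law. Then*

$$\frac{d}{d\tau}L\big(M+\tau(M^*-M)\big)\Big|_{\tau=0}=-\bar g_{\rm s}\,\kappa^\top M_x^{-1}\kappa-\tfrac12\big(\bar g_{\rm s}\,\mathbb E\nu^2-1\big)^2 .$$

*This is negative unless the neuron reports the exact posterior at $\rho$.*

*Proof.* A conditional log-density is the joint log-density minus the marginal one. Thus, up to a constant,

$$2L=\log\det M+\operatorname{tr}(M^{-1}M^*)-\log\det M_x-\operatorname{tr}(M_x^{-1}M_x^*).$$

Let $\Delta=M^*-M$, and let $J$ be $M_x^{-1}$ padded with a zero row and column. The derivative in question is

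$$-\tfrac12\operatorname{tr}\big[(M^{-1}\Delta)^2\big]+\tfrac12\operatorname{tr}\big[(J\Delta)^2\big].$$

Write $\nu=b^\top(s,\tilde x)$. Block inversion gives $M^{-1}=J+\bar g_{\rm s}bb^\top$, so the derivative equals

$$-\bar g_{\rm s}\,b^\top\Delta J\Delta b-\tfrac12\bar g_{\rm s}^2(b^\top\Delta b)^2 .$$

Under $M$, the residual $\nu$ is uncorrelated with the cues and has variance $1/\bar g_{\rm s}$. Hence the cue block of $\Delta b$ is $\kappa$, and $b^\top\Delta b=\mathbb E\nu^2-1/\bar g_{\rm s}$. This proves the formula.

If both terms vanish, then under the true Gaussian law $\nu$ is independent of the cues and has variance $1/\bar g_{\rm s}$. The report is then exact. ∎

**Proof of Theorem 4.** Let $\theta^*$ be the canonical parameters. The matrix (13) is linear in the resistances $1/\theta_a$, and equals $M^*$ at $\theta^*$. For every $\rho$, the direction in Lemma 4 therefore corresponds to the velocity $\theta_a(1-\theta_a/\theta_a^*)$. Averaging over $\rho$ gives the continuous function

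$$W(\theta):=\sum_a\theta_a\Big(\frac{\theta_a}{\theta_a^*}-1\Big)\frac{\partial\mathcal L}{\partial\theta_a}\ \ge\ 0 .$$

Suppose $W(\theta)=0$. Then the rational functions $\bar g_{\rm s}$ and $g^*$ agree on a set of positive measure, and so coincide. At $\rho=0$ we have $\alpha=\mathbf 1$, and (7) reads

$$\bar g_{\rm s}=g_0+\sum_iw_i\rho_i-\sum_{i,j}w_iw_jS_{ij}\rho_i\rho_j+\cdots .$$

So $g_0$, the $w_i$ and $S$ are canonical. Every non-root vertex of $T^*$ carries a cue or has at least two children, so its resistance from the root is an entry of $S$. This determines all $c_e$, and $\theta=\theta^*$.

Write $[\tau]_a$ for $\tau$ clipped to the interval of parameter $a$, and define

$$\Phi(\theta)=\sum_a\int_{\theta_a^*}^{\theta_a}[\tau]_a\Big(\frac{[\tau]_a}{\theta_a^*}-1\Big)d\tau .$$

This function is nonnegative, vanishes only at $\theta^*$, and has a Lipschitz gradient. Clipping does not increase it.

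The update (6), divided by $\eta$, has mean $-\nabla\mathcal L$. It is a quadratic polynomial in $(s,\tilde x)$ with coefficients bounded over the compact ranges of $\theta$ and $\rho$, so its second moment is bounded. Hence, for some constant $C$,

$$\mathbb E[\Phi(\theta_{m+1})\,|\,\mathcal F_m]\le\Phi(\theta_m)-\eta_mW(\theta_m)+C\eta_m^2 .$$

By Robbins–Siegmund, almost surely $\Phi(\theta_m)$ converges and $\sum_m\eta_mW(\theta_m)<\infty$. Since $\sum_m\eta_m=\infty$, compactness gives a subsequence tending to $\theta^*$. So $\Phi(\theta_m)\to0$, and $\theta_m\to\theta^*$. ∎

## G. Every wrong morphology has an improving move

**Proof of Theorem 5.** Let $\mathcal U$ be the compact set of ultrametric matrices with the same diagonal as $\Sigma$. Both moves are continuous in $(S,t)$ and preserve $\mathcal U$. Indeed, fusion glues two initial path segments of a tree, which gives a tree. Splitting takes the entrywise minimum with a matrix that satisfies (3), and this preserves (3).

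*The loss separates over pairs.* Only two cues are active on a trial, so $\mathcal L(S)=\sum_{i<j}\mathcal L_{ij}(S_{ij})$. On a trial with cues $i,j$ we have $\bar g_{\rm s}\bar E_{\rm s}=k^\top\tilde x$, where $k$ solves

$$\begin{pmatrix}\Sigma_{ii}+1/(w_i\rho_i)&S_{ij}\\ S_{ij}&\Sigma_{jj}+1/(w_j\rho_j)\end{pmatrix}k=\mathbf 1 .$$

Since $k\ne0$, different values of $S_{ij}$ give different $k$. The report is thus exact only if $S_{ij}=\Sigma_{ij}$. On such a trial $M^*-M$ vanishes outside the entries $ij$ and $ji$, so Lemma 4 gives

$$(\Sigma_{ij}-S_{ij})\,\mathcal L_{ij}'(S_{ij})<0\qquad\text{whenever }S_{ij}\ne\Sigma_{ij}.$$

A move therefore lowers the loss if it changes $S$ and shifts every changed entry towards its true value without overshooting.

*Such moves exist for every $S\ne\Sigma$.* Suppose first that some entry of $S$ exceeds its true value. Among these entries choose the largest, $\tau=S_{ij}$, and let $A=\{k:\Sigma_{ik}\ge\tau\}$. Then $i\in A$, because $\Sigma_{ii}=S_{ii}\ge\tau$, and $j\notin A$.

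For $k\in A$ and $l\notin A$, inequality (3) gives $\Sigma_{kl}<\tau$. The maximality of $\tau$ then gives $S_{kl}\le\tau$. For all $t$ slightly below $\tau$, splitting $(A,t)$ thus lowers $S_{ij}$, changes entries by at most $\tau-t$, and leaves every changed entry above its true value.

Otherwise $S\le\Sigma$ entrywise. Choose a pair with $\tau=S_{ij}<\Sigma_{ij}$, and let $\tau<t\le\Sigma_{ij}$. Fusion $(i,j,t)$ raises $S_{ij}$ to $t$ and lowers no entry. It does not overshoot, because

$$\min(S_{ki},t,S_{jl})\le\min(\Sigma_{ki},\Sigma_{ij},\Sigma_{jl})\le\Sigma_{kl},$$

and likewise with $i$ and $j$ exchanged. At $t=\tau$ the move is the identity, so it changes entries by at most $t-\tau$.

In both cases, a whole interval of values of $t$ gives moves that are smaller than $\delta$ and lower the loss.

*Convergence.* Let $\Delta$ be the change in loss that a proposal would cause, set to zero if the proposal is discarded. Put $\Psi(S)=\mathbb E(-\Delta)^+$, averaging over proposals. We have shown that $\Psi(S)>0$ for $S\ne\Sigma$. The size condition on a move is open in $S$, so Fatou's lemma shows that $\Psi$ is lower semicontinuous.

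Let $\hat\Delta$ be the estimate of $\Delta$ from $N_m$ trials. The log-likelihood has uniformly bounded variance over $\mathcal U$, so $\mathbb E|\hat\Delta-\Delta|\le CN_m^{-1/2}$. Checking the possible signs of $\Delta$ and $\hat\Delta$ gives

$$\Delta\,\mathbf 1\{\hat\Delta<0\}\le-(-\Delta)^++|\hat\Delta-\Delta| .$$

Therefore

$$\mathbb E[\mathcal L(S_{m+1})\,|\,\mathcal F_m]\le\mathcal L(S_m)-\Psi(S_m)+CN_m^{-1/2}.$$

By Robbins–Siegmund, $\Psi(S_m)\to0$ almost surely. By lower semicontinuity, every limit point of $S_m$ equals $\Sigma$, so $S_m\to\Sigma$. At $S=\Sigma$ the matrix (13) equals $M^*$ for every set of active cues, so the limit reports the exact posterior. ∎
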